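# The minimax exponent for nonparametric frontier estimation with monotone unobserved heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

Firms are benchmarked against a production frontier, which may be shifted by a factor that the analyst does not observe. Simar, Vanhems and Van Keilegom identify this factor as the rank of one input given some instruments, and derive a Weibull limit for a two-stage FDH estimator. When the factor moves the frontier, their rate is slower than that of their kernel first stage. We show that this barrier can be passed by using the outputs to re-estimate the factor. We assume known Hölder smoothness, of order at least two in the instruments, a relevant instrument, and a frontier whose slope in the factor stays away from zero. The joint density must be bounded above and below near the frontier. Under these conditions we find the exact minimax rate for estimating the frontier and the factor together in uniform norm. We also find the minimax exponent for the frontier at a point. With $p$ inputs, $d$ observed factors, $q$ instruments, a Lipschitz frontier and a first stage of smoothness two, this exponent is $\min\{1/(p+d+2),\,2/(q+3)\}$. Under a further local regularity condition, the Weibull limit extends to rates that the earlier theorem excludes.

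**Key Words:** Unobserved Heterogeneity, Conditional Efficiency, Generated Covariates, Minimax Rates, Extreme Order Statistics.

**JEL Classification:** C13; C14; D24

## 1 Introduction

Since Farrell (1957), the performance of a firm has been assessed by comparing its output with the largest output that its inputs allow. The free disposal hull (FDH) of Deprins et al. (1984) estimates this benchmark without a parametric model, and Park et al. (2000) found its Weibull limit. Firms that operate in different environments need different benchmarks. This led to the conditional frontiers of Cazals et al. (2002) and Daraio and Simar (2005), whose FDH theory is due to Jeong et al. (2010).

Part of the environment is often missing from the data. Simar, Vanhems and Van Keilegom (2016), hereafter SVK, model this part as the conditional rank $V$ of one input given instruments $W\in\mathbb R^q$. They estimate $V$ by kernel smoothing and insert the estimated scores in a conditional FDH estimator. Their main result, Theorem 3.1 of the 2013 discussion paper whose numbering we use, says that the Weibull limit survives this substitution. When $V$ has a nonzero effect on the frontier, however, their conditions make the error of larger order than the first-stage error $(\log n/n)^{2/(q+4)}$.

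This paper asks how accurately the frontier can be estimated by any method. The starting point is that a high output is evidence about $V$, since it is infeasible in a poor environment. The evidence is one-sided, and therefore precise. We build an estimator that alternates between the frontier and the latent factor. It converges faster than the usual first stage by a power of $n$ whenever that stage is the bottleneck and there are at least two instruments. We prove a lower bound with the same exponent for all estimators. We then use the new scores to extend the Weibull limit.

These gains need some assumptions that SVK do not impose:

- The first stage is Lipschitz in the input, and one instrument is relevant.
- The frontier has a slope in $V$ that is bounded away from zero.
- The density near the frontier is bounded above and below, jointly with the instruments.

They are required only on a box around the points of interest. Smoothness orders are taken as known, and the order in the instruments is at least two, as in SVK.

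Section 2 presents the model and the estimators, and Section 3 states the theorems. Section 4 works out special cases, and Section 5 concludes. Appendix A gives the starting value and the tuning constants. Appendix B lists the assumptions and proves the results.

## 2 The Model

### 2.1 Conditional frontiers and unobserved heterogeneity

We observe $n$ independent copies of inputs $X\in\mathbb R_+^p$, an output $Y\ge0$, environmental factors $Z\in\mathbb R^d$ with $d\ge0$, and instruments $W=(W_1,W')\in\mathbb R\times\mathbb R^{q-1}$. Write $S=(X,Z)$, and let $T=X^1$ be its first coordinate. Likewise, $t$ is the first coordinate of $s=(x,z)$. The model of SVK is

$$
T=\psi(W,V),\qquad Y=\phi(S,V)-U,\qquad U\ge0. \tag{2.1}
$$

Here $V$ is uniform on $[0,1]$ and independent of $W$, $\psi$ is strictly increasing in $V$, and $\phi$ is the conditional frontier. Hence

$$
V=F(T|W),\qquad F(t|w)=P(T\le t\mid W=w).
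$$

The conditional efficiency score is $\lambda(x,y|v,z)=\phi(s,v)/y$, so every result for $\phi$ gives one for $\lambda$ after division by $y$.

Fix compact boxes with nonempty interiors

$$
\mathcal S=\mathcal T\times\mathcal S'\subset(0,\infty)^p\times\mathbb R^d,\qquad \mathcal W=\mathcal W_1\times\mathcal W',\qquad \mathcal V\subset(0,1),
$$

and a nondegenerate compact interval $\mathcal V^*$ in the interior of $\mathcal V$. Let $\mathcal P$ be the class of laws satisfying (2.1) and assumptions (H1)–(H4) of Appendix B, which involve a constant $L$. Besides the three conditions listed in the introduction, they require Hölder smoothness:

- of order $\beta\ge1$ for $\phi$;
- of order $\alpha\ge2$ for $F$ in $w$;
- of order $\sigma\in[1,\alpha]$ for $F$ in $t$.

The inefficiency $U$ need not be independent of any other variable. Put $\kappa=\max(\sigma,2)$ and

$$
\Gamma_1=1+\frac{p+d+1}{\beta},\qquad
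\Gamma_2=1+\frac1\kappa+\frac q\alpha,\qquad
\Gamma_3=2+\frac1{\alpha\vee\beta}. \tag{2.2}
$$

Let $\Gamma'=\Gamma_2\vee\Gamma_3$, $\Gamma=\Gamma_1\vee\Gamma'$, and

$$
\epsilon_n=\Big(\frac{\log n}{n}\Big)^{1/\Gamma},\qquad
\delta_n=\begin{cases}\epsilon_n/\log n&\text{if }\Gamma_1>\Gamma',\\ \epsilon_n&\text{otherwise.}\end{cases} \tag{2.3}
$$

### 2.2 What the outputs reveal about the heterogeneity

This subsection is motivation only. Consider $N$ firms with almost the same instruments. Their inputs determine the level of $F(\cdot|w)$ with error $N^{-1/2}$. They determine its increments over an interval of length $\ell$ with the smaller error $(\ell/N)^{1/2}$. If $\phi$ were known, the inequalities $Y_i\le\phi(S_i,V_i)$ would fix the level on this interval to within a further $(N\ell)^{-1}$. The choice $\ell=N^{-1/3}$ gives a total error $N^{-2/3}$. This explains the term $1+1/\kappa=3/2$ in $\Gamma_2$ when $\sigma\le2$.

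But $\phi$ is unknown, and an estimate of it inherits the error of the scores. We break this circle with an average of $J$ extreme order statistics whose ranks double. Up to a fraction of order $1/J$, the frontier error shifts this average by the same amount in all groups of firms with similar $(T,V)$, whatever their instruments. The common shift can then be removed by a one-dimensional regression, which accounts for $\Gamma_3$. Finally, $\Gamma_1$ is the cost of estimating the frontier when $V$ is observed.

### 2.3 Estimation

Let $\Phi$ be the set of functions with the properties of $\phi$ in (H3). The *grid of mesh $b$* on a box cuts each side into the smallest number of equal pieces of length at most $b$. The first $\lfloor n/2\rfloor$ observations form the *base sample*. The others supply disjoint *batches*.

**Envelope fit.** Given scores $\widehat V_i$, a box $\mathcal D\subset\mathcal S\times\mathcal V$ and a mesh $b$, the envelope fit is a function $g\in\Phi$ that minimizes, to within $1/n$,

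$$
\max_{\text{cells }B}\ \Big|\min_{i:\,(S_i,\widehat V_i)\in B}\{g(S_i,\widehat V_i)-Y_i\}\Big|. \tag{2.4}
$$

Only base observations with $W_i\in\mathcal W$ are used.

**One round of refinement.** Appendix A defines a set $\mathcal F_n$ of first stages that are compatible with the base sample. A round starts from $G\in\mathcal F_n$, an error level $a$, an interval $\mathcal I\subset\mathcal V$, an integer $J$ and a new batch of size $N$. Let $\mathcal I_j$ be $\mathcal I$ shortened at each end by $j\omega$, where $\omega=(\log n)^{-2}$. Put

$$
\ell=a^{1/\kappa}/J,\qquad h=a^{1/\alpha}/J,\qquad H=a^{1/(\alpha\vee\beta)}/J,\qquad k_0=\lceil15\log n\rceil .
$$

We use three kinds of cells.

- A *strip* is a product $I\times I''$ of cells of the grids of mesh $\ell$ on $\mathcal T$ and mesh $H$ on $\mathcal I_2$.
- A *block* is a set $I\times I'$, where $I'$ is a cell of the grid of mesh $h$ on $I''$.
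- A *row* is the product of a block and a cell $A$ of the grid of mesh $h$ on $\mathcal W'$. If $q=1$, rows are blocks and $|A|=1$.

*Step 1.* Compute the envelope fit $g$ on $\mathcal S\times\mathcal I_1$, with mesh $8a^{1/\beta}$ and scores $G(T_i|W_i)$.

*Step 2.* Retain the batch observations for which $S_i\in\mathcal S$, $W_i\in\mathcal W$, $G(T_i|W_i)\in\mathcal I_1$, and the equation $g(S_i,\rho_i)=Y_i$ has a solution $\rho_i\in\mathcal I_2$. Assign the residual $R_i=G(T_i|W_i)-\rho_i$ to the row containing $(T_i,\rho_i,W_i')$. In each row, order the residuals as $R_{(1)}\le R_{(2)}\le\cdots$ and compute

$$
\bar R=\frac1J\sum_{j=1}^J R_{(2^jk_0)}. \tag{2.5}
$$

When $G(t|w)\in\mathcal I_2$, write $\bar R(t,w)$ for the statistic of the row containing $(t,G(t|w),w')$.

*Step 3.* For each strip $I\times I''$, let $t_I$ be the midpoint of $I$. Let $\widehat u$ be the average of

$$
\mathbb 1(T_i\le t_I)-G(t_I|W_i)+\bar R(t_I,W_i) \tag{2.6}
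$$

over all batch observations with $W_i\in\mathcal W$ and $G(t_I|W_i)\in I''$. When $(t,G(t|w))$ lies in this strip, set

$$
\check F(t|w)=G(t|w)-\bar R(t,w)+\widehat u .
$$

*Step 4.* Return a function $G^+\in\mathcal F_n$ that minimizes $\sup_{\{G\in\mathcal I_2\}}|G^+-\check F|$ to within $1/n$.

We run $O(\log n)$ rounds according to the schedule in Appendix A. This produces estimators $\widehat F$ and $\widehat\phi$, and scores $\widehat V_i=\widehat F(T_i|W_i)$. A last envelope fit on a small cube gives a pointwise estimator $\widehat\phi_{\rm loc}$.

For $n'\le n$, the conditional FDH estimator with the new scores is

$$
\widehat\phi_{\rm FDH}(s,v)=\max\{Y_i:\ i\le n',\ S_i\in\mathcal S,\ W_i\in\mathcal W,\ X_i\le x,\ \|Z_i-z\|\le h_z,\ |\widehat V_i-v|\le h_v\}, \tag{2.7}
$$

with $\max\emptyset=0$. The scores are always computed from the whole sample.

### 2.4 Related literature

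The closest work is SVK, whose identification argument builds on Matzkin (2003) and Imbens and Newey (2009). Later work on conditional frontiers treats bandwidth choice for observed factors (Bădin et al., 2019), the removal of observed factors in a first step (Mastromarco et al., 2025), and applications with a latent factor (Mastromarco and Simar, 2021). We know of no earlier lower bound that accounts for the latent factor in (2.1), and of no estimator for this model that is faster than its first stage.

For observed covariates, rates of the form $n^{-1/\Gamma_1}$ and local envelope methods are classical. See Korostelev and Tsybakov (1993), Härdle et al. (1995), Hall and Van Keilegom (2009), Jirak et al. (2014) and Drees et al. (2019). The fit (2.4) is a variant of these methods. For generated covariates in mean regression, see Mammen et al. (2012). Sunada (2026) obtains an optimal rate in a triangular model with an additive outcome equation and a scalar instrument. Neither of the last two papers concerns a support boundary.

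Some tools in the proofs have known origins. Order statistics with doubling ranks appear, for another purpose, in Pickands (1975). Lower bounds by moment matching go back at least to Lepski et al. (1999), and Wu and Yang (2019) use them for the size of a support. Aronow and Lopatto (2026) absorb signed interpolation weights into a positive prior in a variance estimation problem, a device close to the one in Lemma B.5. The proof of Theorem 3.3 follows the window comparison of SVK and the volume calculation of Park et al. (2000).

## 3 Asymptotic Properties

We begin with the rates of the new estimators. Let $\|\cdot\|_*$ denote the supremum over the points $(t,w)\in\mathcal T\times\mathcal W$ with $F(t|w)\in\mathcal V^*$. Throughout, $\beta\ge1$, $\alpha\ge2$ and $1\le\sigma\le\alpha$.

**Theorem 3.1.** *Assume (H1)–(H4). The following statements hold uniformly over $\mathcal P$.*

*(i) There is a constant $C$ such that, for large $n$ and with probability at least $1-1/n$,*

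$$
\sup_{\mathcal S\times\mathcal V^*}|\widehat\phi-\phi|\le C\epsilon_n,\qquad \|\widehat F-F\|_*\le C\delta_n .
$$

*(ii) If $\Gamma_1>\Gamma'$, then at each interior point $(s,v)$ of $\mathcal S\times\mathcal V^*$,*

$$
\widehat\phi_{\rm loc}(s,v)-\phi(s,v)=O_P(n^{-1/\Gamma_1}).
$$

The usual uniform rate for a regression of $\mathbb 1(T\le t)$ on $W$ is $(\log n/n)^{1/(2+q/\alpha)}$ (Stone, 1982). We have $\Gamma'<2+q/\alpha$ whenever $q\ge2$ or $\beta>\alpha$. If also $\Gamma_1<2+q/\alpha$, then $\widehat\phi$ and $\widehat F$ both beat that rate by a power of $n$.

The next result shows that the exponent $1/\Gamma$ cannot be improved. The infima are over all estimators.

**Theorem 3.2.** *Let the constant $L$ in (H1)–(H4) be sufficiently large, and let $(s_0,v_0)$ be interior to $\mathcal S\times\mathcal V^*$. There are $c,C>0$ such that*

*(i)*
$$
\liminf_{n\to\infty}\ \inf_{\widetilde\phi,\widetilde F}\ \sup_{P\in\mathcal P}
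P\Big(\sup_{\mathcal S\times\mathcal V^*}|\widetilde\phi-\phi|+\|\widetilde F-F\|_*\ge c\,\epsilon_n\Big)\ge\frac14;
$$

*(ii) with $r_n=\max\{n^{-1/\Gamma_1},\ n^{-1/\Gamma_2}\exp(-C\sqrt{\log n}),\ n^{-1/\Gamma_3}\}$,*
$$
\liminf_{n\to\infty}\ \inf_{\widetilde\phi}\ \sup_{P\in\mathcal P}
P\big(|\widetilde\phi-\phi(s_0,v_0)|\ge c\,r_n\big)\ge\frac14 .
$$

Thus $\epsilon_n$ is the exact minimax rate for the pair $(\phi,F)$, including the logarithm. For the frontier at a point, the minimax rate is $n^{-1/\Gamma+o(1)}$. If $\Gamma_1>\Gamma'$, it is exactly $n^{-1/\Gamma_1}$, as it would be if $V$ were observed.

We turn to the limit law. As in SVK, $\mathrm{Weib}(\mu,k)$ has distribution function $1-\exp(-\mu u^k)$ for $u>0$. Terms involving $z$ are omitted when $d=0$.

**Theorem 3.3.** *Assume (H1)–(H4), and assume the local condition (H5) at an interior point $(s,v)$ of $\mathcal S\times\mathcal V^*$. Put $b_n=(n'h_vh_z^d)^{-1/(p+1)}$ and suppose that*

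$$
b_n\to0,\qquad h_v/b_n\to c_v<\infty,\qquad h_z/b_n\to c_z<\infty,\qquad \delta_n=o(h_v).
$$

*Then, with probability tending to one, (2.7) equals the estimator computed from the true $V_i$. Moreover, for every real $u$,*

$$
P\big(\phi(s,v)-\widehat\phi_{\rm FDH}(s,v)>b_nu\big)\to
\exp\Big\{-\mu\,E\big(u+c_v\,\partial_v\phi\,\zeta_0+c_z\nabla_z\phi\cdot\zeta\big)_+^{p+1}\Big\}. \tag{3.1}
$$

*Here $(\zeta_0,\zeta)$ is uniform on $[-1,1]^{1+d}$, derivatives are taken at $(s,v)$, and*

$$
\mu=\frac{2^{d+1}f_0}{(p+1)!\,\prod_{j=1}^p\partial_{x_j}\phi},
$$

*where $f_0$ is the density at the frontier defined in (H5). If $c_v=c_z=0$, the limit law is $\mathrm{Weib}(\mu,p+1)$.*

**Remark 3.1.** Let $m_n=\max(\delta_n,n^{-1/(p+d+2)})$. The Weibull limit is available at every rate $b_n\to0$ with $b_n/m_n\to\infty$. It suffices to take $h_v=h_z=\sqrt{b_nm_n}$ and $n'=\lfloor b_n^{-p-1}h_v^{-d-1}\rfloor$, which is at most $n$.

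If $\delta_n=o(n^{-1/(p+d+2)})$, one can use $n'=n$. The choice $h_v=h_z=n^{-1/(p+d+2)}$ then gives (3.1) without undersmoothing.

**Remark 3.2.** Condition (A1) of SVK requires $nh_w^qh_v^2/\log n\to\infty$ and $h_w^2=o(h_v)$, where $h_w$ is their first-stage bandwidth. This forces $h_v\gg(\log n/n)^{2/(q+4)}$. Under (H3), their bias condition (C2) forces $h_v=o(b_n)$. Their theorem therefore needs

$$
b_n\gg(\log n/n)^{2/(q+4)} .
$$

For $d=0$ it also needs $h_v=o(n^{-1/(p+2)})$, so no bandwidth is admissible when $q\ge2p$. Under (H1)–(H5) with $\alpha=2$, Remark 3.1 gives the Weibull limit for every $q$ and every $b_n\to0$ such that

$$
b_n\gg\max\big\{n^{-1/(p+d+2)},\ (\log n/n)^{2/(q+3)}\big\}.
$$

## 4 Illustrative Examples

The examples are calculations from Section 3. We report no simulations.

### 4.1 A first stage of smoothness two

For $\alpha=2$ and $\beta=1$ we have $\Gamma=\max\{p+d+2,(q+3)/2\}$. The pointwise rate $n^{-1/(p+d+2)}$, which is optimal when $V$ is observed, is then

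- attained if $q\le2(p+d)$;
- attained up to a power of $\log n$ if $q=2(p+d)+1$;
- not attainable uniformly over $\mathcal P$ if $q\ge2(p+d)+2$.

Table 1 gives the exponents for one input and no observed factor.

| $q$ | Theorem 3.1 of SVK | Kernel first stage | Minimax, $\beta=1$ | Minimax, $\beta=2$ |
|---|---|---|---|---|
| 1 | up to 1/3, not attained | 2/5 | 1/3 | 2/5 |
| 2 | does not apply | 1/3 | 1/3 | 2/5 |
| 3 | does not apply | 2/7 | 1/3 | 1/3 |
| 4 | does not apply | 1/4 | 2/7 | 2/7 |
| 5 | does not apply | 2/9 | 1/4 | 1/4 |

Table 1: *Exponents of convergence under (H1)–(H4) for $p=1$, $d=0$ and $\alpha=2$. Larger is faster.*

### 4.2 The first design of SVK

In their Example 1, $X=3W\exp(V)$ with $W$ uniform, $\phi(x,v)=\sqrt x\exp(-v)$, and $\log(\phi/Y)$ is an independent half-normal variable. After the sign changes described in Appendix B, our assumptions hold with $\mathcal T=[2.4,2.6]$ and $\mathcal W=\mathcal V=[0.4,0.6]$. These boxes contain the point used in their Monte-Carlo study. With $\alpha=\beta=2$, Theorem 3.1 gives the uniform rate $(\log n/n)^{2/5}$. In this example the gain comes from the smoothness of the frontier. The gain over the first stage appears in Table 1 from $q=2$ onwards.

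## 5 Conclusions

Under (H1)–(H4), the outputs carry information about the latent factor that a two-stage method discards. Using it leads to the exponent $1/\Gamma$, which no estimator can improve. With (H5), it also widens the range of the Weibull limit.

For the frontier alone, our upper and lower bounds may differ when $\Gamma_1\le\Gamma'$, by a factor of at most $\exp(C\sqrt{\log n})$. The estimator depends on the smoothness orders and on $L$, and its constants are chosen for the proofs rather than for small samples. Adaptation, the case $\alpha<2$, and the possible benefit of a smooth density remain open.

## A Appendix A: Starting Value and Tuning Constants

Let $\mathcal F$ be the set of functions on $\mathcal T\times\mathcal W$ with the properties of $F$ in (H1) and (H2). They need not be distribution functions. Put

$$
\epsilon_n'=(\log n/n)^{1/\Gamma_2},\qquad \tau=(\epsilon_n')^{1+1/\kappa}.
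$$

For a cell $B$ of the grid of mesh $(\epsilon_n')^{1/\alpha}$ on $\mathcal W$, let $D_B(G,t)$ be the average of $G(t|W_i)-\mathbb 1(T_i\le t)$ over the base observations with $W_i\in B$. The set $\mathcal F_n$ consists of those $G\in\mathcal F$ for which

$$
|D_B(G,t)|<M\sqrt\tau,\qquad |D_B(G,t)-D_B(G,t')|<M\big(\tau+\sqrt{\tau|t-t'|}\big) \tag{A.1}
$$

for all cells $B$ and all nodes $t,t'$ of the grid of mesh $1/n$ on $\mathcal T$. If some cell contains no observation, $\mathcal F_n$ is empty.

The constants $\nu$, $M$, $C_*$ and $J_0$ are those of Lemmas B.1, B.2 and B.4. Put $J_*=\lceil\max(J_0,2C_*)\rceil$ and $a_k=2^{-k}\sqrt{\epsilon_n}$. Let $K$ be the largest integer with $a_K\ge2^{J_*+2}\epsilon_n$. The schedule is as follows.

1. Start from any $G_0\in\mathcal F_n$ and $\mathcal I=\mathcal V$.
2. For $k=0,\dots,K-1$, run a round from $G_k$ with $a=a_k$, $J=J_*$ and $N=N_k=\lceil4^{J_*}a_k^{-\Gamma'}\log n\rceil$. Call the result $G_{k+1}$, and replace $\mathcal I$ by $\mathcal I_3$.
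3. Let $\widehat\phi$ be the output of Step 1 applied to $G_K$ with $a=a_K$.
4. If $\Gamma_1\le\Gamma'$, put $\widehat F=G_K$. Otherwise, obtain $\widehat F$ from one more round, with $a=a_K$, $N=\lfloor n/4\rfloor$ and $J=\lfloor\log_4(Na_K^{\Gamma'}/\log n)\rfloor$.

The estimator $\widehat\phi_{\rm loc}(s,v)$ is the value at $(s,v)$ of an envelope fit with the final scores. It uses the mesh $b=n^{-1/(\beta+p+d+1)}$ on the cube of side $\nu b$ centered at $(s,v)$.

For measurability, each choice is the first admissible member of a fixed countable dense subset of $\Phi$ or $\mathcal F$, in the uniform norm. This is possible because the criteria are continuous and $\mathcal F_n$ is relatively open. If a step is undefined, it returns a fixed default.

## B Appendix B: Proofs of the Asymptotic Results

### Assumptions

Distances are in the maximum norm. For $\gamma\ge1$, let $\mathcal H^\gamma(L)$ be the following Hölder ball. Derivatives of orders $0,\dots,\lceil\gamma\rceil-1$ are bounded by $L$. Those of the top order are Hölder with exponent $\gamma-\lceil\gamma\rceil+1$ and constant $L$.

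**(H1)** $W$ has a density of at least $1/L$ on $\mathcal W$. On $\mathcal T\times\mathcal W$, we have $F(t|\cdot)\in\mathcal H^\alpha(L)$ for each $t$, and $F(\cdot|w)\in\mathcal H^\sigma(L)$ for each $w$.

**(H2)** On $\mathcal T\times\mathcal W$, $\partial F/\partial w_1\ge1/L$. For each $(t,w')$, the image of $\mathcal W_1$ under $w_1\mapsto F(t|w_1,w')$ contains $\mathcal V$.

**(H3)** On $\mathcal S\times\mathcal V$, $\phi$ belongs to $\mathcal H^\beta(L)$ and is nondecreasing in $x$. Moreover, $\phi(s,v')-\phi(s,v)\ge(v'-v)/L$ for $v'\ge v$.

**(H4)** The measure $P(W\in\mathcal W,\ (S,V,W',U)\in\cdot\,)$ has a density between $1/L$ and $L$ on $\mathcal S\times\mathcal V\times\mathcal W'\times[0,1/L]$.

The last assumption concerns a fixed point $(s,v)$ and is used only for Theorem 3.3.

**(H5)** $\phi$ is differentiable at $(s,v)$, with $\partial_{x_j}\phi>0$ for all $j$. The density of $P(W\in\mathcal W,\ (S,V,U)\in\cdot\,)$ has a limit $f_0$ at $(s,v,0+)$.

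The signs in (H2) and (H3) are conventions. One may replace $W_1$ by $-W_1$. One may also replace $V$, $F$ and $\mathbb 1(T\le t)$ by one minus these quantities.

Unless stated otherwise, constants $c,C>0$ depend only on $L$, the boxes, the dimensions and the smoothness orders. The sample size is large in terms of the same quantities.

### Auxiliary lemmas

The first lemma is a standard interpolation inequality.

**Lemma B.1.** *Let $f\in\mathcal H^\gamma(4L)$ on a box, with $\gamma\in\{\alpha,\beta,\sigma\}$.*

*(i) On any cube $B$ of side $b\le1$ in the box, $f$ is Lipschitz with constant $C(\sup_B|f|+b^\gamma)/b$.*

*(ii) There is an integer constant $\nu$ with the following property. Suppose that $\nu b\le1$, that all sides of the box are at least $\nu b$, and that each cell of the grid of mesh $b$ contains a point where $|f|\le a$. Then $\sup|f|\le2a+Cb^\gamma$.*

*Proof.* Part (i) is immediate if $\gamma=1$. Otherwise, let $Q$ be the Taylor polynomial of $f$ at a point of $B$. On $B$ we have $|f-Q|\le Cb^\gamma$ and $\|\nabla f-\nabla Q\|\le Cb^{\gamma-1}$. By scaling and equivalence of norms on polynomials of bounded degree, $\sup_B\|\nabla Q\|\le C\sup_B|Q|/b$. This proves (i).

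For (ii), place each cell in a cube of side $\nu b$ inside the box. Part (i) gives $\sup|f|\le a+C\{\sup|f|+(\nu b)^\gamma\}/\nu$. Take $\nu\ge2C$. □

**Lemma B.2.** *If the constant $M$ is large enough, then $F\in\mathcal F_n$ with probability at least $1-n^{-2}$. On this event, for every $G\in\mathcal F_n$, the error $e=G-F$ satisfies, on all of $\mathcal T\times\mathcal W$,*

$$
|e(t,w)|\le\sqrt{\epsilon_n},\qquad |e(t,w)-e(t',w)|\le C\big(\epsilon_n'+\sqrt{\tau|t-t'|}\big). \tag{B.1}
$$

*Proof.* We have $n(\epsilon_n')^{q/\alpha}=(\log n)/\tau$. By Chernoff's bound, every cell contains at least $c(\log n)/\tau$ base observations, except with probability $n^{-3}$.

Given the $W_i$, the summands of $D_B(F,t)$ are independent, centered and bounded by one. So are those of $D_B(F,t)-D_B(F,t')$, and their variances are at most $L|t-t'|$. For large $M$, Bernstein's inequality shows that each condition in (A.1) fails with probability at most $n^{-6}$. There are $O(n^3)$ conditions, which proves the first claim.

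Let $F,G\in\mathcal F_n$, and let $t,t'$ be nodes. The cell averages of $e(t,W_i)$ and of $e(t,W_i)-e(t',W_i)$ are bounded by twice the right sides of (A.1). By continuity, each average is a value taken in that cell. Lemma B.1(ii) gives the bounds $C(\sqrt\tau+\epsilon_n')$ and $C(\epsilon_n'+\sqrt{\tau|t-t'|})$.

These extend to all $t,t'$, since $e$ is Lipschitz in $t$ and $\max(\tau,1/n)\le\epsilon_n'$. Finally, $\sqrt\tau+\epsilon_n'=o(\sqrt{\epsilon_n})$. □

**Lemma B.3.** *Let $g$ be an envelope fit with mesh $b\le1/\nu$ on a nonrandom box $\mathcal D$ whose sides are at least $\nu b$. There is a random variable $U^*$, not depending on the scores, such that*

$$
P(U^*>u)\le(\text{number of cells})\cdot\exp(-cnb^{p+d+1}u),\qquad 0<u\le1/L, \tag{B.2}
$$

*and the following holds. If $|\widehat V_i-V_i|\le a\le b/8$ whenever $W_i\in\mathcal W$ and $(S_i,V_i)$ or $(S_i,\widehat V_i)$ lies in $\mathcal D$, then*

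$$
\sup_{\mathcal D}|g-\phi|\le C(U^*+a+b^\beta+1/n).
$$

*Proof.* The *core* of a cell is the concentric open box with sides half as long. In each core, take the smallest $U_i$ among base observations with $W_i\in\mathcal W$ and $(S_i,V_i)$ in the core. Let $U^*$ be the largest of these minima. Then (B.2) follows from (H4).

An observation in a core remains in the cell when $V_i$ is replaced by $\widehat V_i$. Also, $\phi(S_i,\widehat V_i)-Y_i$ differs from $U_i$ by at most $La$. Hence the criterion (2.4) is at most $U^*+La$ at $\phi$, and at most $D=U^*+La+1/n$ at $g$.

Fix a cell. At the observation attaining the minimum in (2.4), we have $g-\phi\le2D$. At the core observation with $U_i\le U^*$, we have $g-\phi\ge-2D$. By continuity, the cell contains a point where $|g-\phi|\le2D$. Apply Lemma B.1(ii). □

Call $G$ *$a$-accurate on $\mathcal I$* if $|G-F|\le a$ wherever $F(t|w)\in\mathcal I$. The next lemma is the main step for the upper bound.

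**Lemma B.4.** *There are constants $C_*$ and $J_0$ with the following property. Let $a,J,N,\mathcal I$ be nonrandom, with*

$$
\epsilon_n\le a\le\sqrt{\epsilon_n},\qquad J\ge J_0,\qquad 4^Ja^{-\Gamma'}\log n\le N\le n,\qquad \mathcal V^*\subset\mathcal I_3\subset\mathcal I\subset\mathcal V. \tag{B.3}
$$

*Let $G$ be computed without the batch. Outside an event of probability $n^{-2}$, if $F,G\in\mathcal F_n$ and $G$ is $a$-accurate on $\mathcal I$, then $G^+$ is $(C_*a/J)$-accurate on $\mathcal I_3$.*

*Proof.* No constant below depends on $a$, $J$ or $N$. Condition (B.3) gives $J\le\log n$, so $a=o(h)$. Also $\ell\le h\le H$, and every fixed positive power of $a$ is $o(\omega)$. Write $e=G-F$. By (B.1),

$$
G(t|w)\in\mathcal I_1\ \Longrightarrow\ F(t|w)\in\mathcal I\ \Longrightarrow\ |e(t,w)|\le a. \tag{B.4}
$$

*(a) The fitted frontier.* We have $na^{\Gamma_1}\ge\log n$, and Step 1 uses $O(n)$ cells. By Lemma B.3, except with probability $n^{-3}$,

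$$
|g-\phi|\le Ca\quad\text{on }\mathcal S\times\mathcal I_1. \tag{B.5}
$$

From now on we condition on the data outside the batch, so that $G$ and $g$ are fixed. For $s\in\mathcal S$ and $\rho\in\mathcal I_2$, define $r(s,\rho)$ by

$$
\phi\big(s,\rho+r(s,\rho)\big)=g(s,\rho),\qquad \rho+r(s,\rho)\in\mathcal V.
$$

By (H3) and (B.5), $r$ exists, is unique, and satisfies $|r|\le C_1a$ for a constant $C_1$.

*(b) The error $e$ is almost constant on a row.* For a row $I\times I'\times A$, let

$$
\mathcal N=\{(t,w)\in I\times\mathcal W:\ w'\in A,\ \operatorname{dist}(F(t|w),I')\le h\}.
$$

This set is nonempty by (H2). Let $(t,w)$ and $(\tilde t,\tilde w)$ belong to it. Then $|F(t|w_1,w')-F(t|\tilde w_1,w')|\le C(h+\ell)$, so (H2) gives $\|w-\tilde w\|\le Ch$.

Take a cube in $\mathcal W$ of side $Ca^{1/\alpha}$ containing $w$ and $\tilde w$. On this cube $F(t|\cdot)\in\mathcal I$, so $|e(t,\cdot)|\le a$. Lemma B.1(i) yields

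$$
|e(t,w)-e(t,\tilde w)|\le Ca^{1-1/\alpha}h=Ca/J.
$$

If $\sigma\ge2$, the same argument on an interval of length $a^{1/\sigma}$ gives $|e(t,\tilde w)-e(\tilde t,\tilde w)|\le Ca/J$.

If $\sigma<2$, we use (B.1) instead. Condition (B.3) implies $\epsilon_n'\le4^{-J/\Gamma_2}a\le a/J$ when $J_0$ is large. Since $\kappa=2$,

$$
\sqrt{\tau\ell}\le(a/J)^{3/4}a^{1/4}J^{-1/2}\le a/J,
$$

and the same bound follows.

In both cases there is a number $e_0$, depending on the row, such that $|e_0|\le a$ and

$$
|e-e_0|\le Ca/J\quad\text{on }\mathcal N. \tag{B.6}
$$

*(c) The law of the residuals.* For a retained observation, put $\Delta=V-\rho-r(S,\rho)$. Then $\Delta\ge0$ because $U\ge0$, and

$$
R=\Delta+r(S,\rho)+e(T,W).
$$

Change variables from $U$ to $\rho$ through $U=\phi(S,V)-g(S,\rho)$. The absolute Jacobian lies in $[1/L,L]$ almost everywhere. Then translate $V$ to $\Delta$. If $\rho\in\mathcal I_2$ and $0\le\Delta\le\omega/2$, the conditions $V\in\mathcal I$, $U\le1/L$ and $G(T|W)\in\mathcal I_1$ hold automatically. So by (H4), on the event that the observation is retained, $(S,\rho,W',\Delta)$ has a sub-density between $L^{-2}$ and $L^2$ on

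$$
\mathcal S\times\mathcal I_2\times\mathcal W'\times[0,\omega/2].
$$

For a block $Q$, define

$$
\Psi_Q(u)=|A|\int_{\{s\in\mathcal S,\ (t,\rho)\in Q\}}\big(u-r(s,\rho)\big)_+\,ds\,d\rho .
$$

All cells $A$ have the same volume, so $\Psi_Q$ is shared by the rows of $Q$.

Let $u\le h/2$, and consider an observation in a given row. If $R\le u$, or if $\Delta+r\le u-e_0$, then $-C_1a\le V-\rho\le h/2+a$. In either case $(T,W)\in\mathcal N$ and $\Delta\le\omega/2$. Using (B.6) and integrating over $\Delta$, we get, with $\eta=Ca/J$,

$$
L^{-2}\Psi_Q(u-e_0-\eta)\le P(\text{in the row},\ R\le u)\le L^2\Psi_Q(u-e_0+\eta). \tag{B.7}
$$

After enlarging the constant in $\eta$, we may use a single function $\Psi$ for all blocks of a strip. If $\beta\le\alpha$, a strip has only one block. If $\beta>\alpha$, then $\phi$ has bounded second derivatives, and Taylor's formula gives

$$
r=(g-\phi)/\partial_v\phi+O(a^2).
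$$

Lemma B.1(i) and (B.5) give $|\partial_v(g-\phi)|\le Ca^{1-1/\beta}$ on $\mathcal S\times\mathcal I_2$. Within a strip, $r(s,\cdot)$ therefore varies by at most

$$
C(a^{1-1/\beta}H+aH+a^2)\le Ca/J.
$$

The blocks of a strip are translates of one another in $\rho$, so we can take for $\Psi$ the function of the first block.

*(d) The average of order statistics.* The function $\Psi$ is continuous, vanishes for $u\le-C_1a$, and is strictly increasing where it is positive. Fix an integer $j_0$ with $2^{j_0}\ge2L^2$. If $J_0$ is large, (B.3) gives

$$
N\Psi\big((C_1+1)a\big)\ge cN\ell h^qa=\frac{cNa^{\Gamma_2}}{J^{q+1}}\ge\frac{c\,4^J\log n}{J^{q+1}}\ge2^{J+j_0}k_0 .
$$

This also shows that the number of rows, which is at most $C/(\ell h^q)$, is at most $n$. For each integer $j\le J+j_0$, let $u_j$ solve $N\Psi(u_j)=2^jk_0$. The $u_j$ increase with $j$, and $|u_j|\le(C_1+1)a$.

Fix $1\le j\le J$ and a row. By (B.7), the number of residuals at most $e_0+\eta+u_{j+j_0}$ is binomial with mean at least $2\cdot2^jk_0$. The number at most $e_0-\eta+u_{j-j_0}$ is binomial with mean at most $2^jk_0/2$. By Chernoff's bounds, except with probability $2\exp(-2^jk_0/6)\le2n^{-5}$,

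$$
e_0-\eta+u_{j-j_0}\le R_{(2^jk_0)}\le e_0+\eta+u_{j+j_0}.
$$

These inequalities hold for all rows and all $j$, except with probability $n^{-3}$.

The shifts in the index telescope:

$$
\sum_{j=1}^J(u_{j+j_0}-u_j)=\sum_{i=1}^{j_0}(u_{J+i}-u_i)\le2j_0(C_1+1)a,
$$

and likewise for the shift $-j_0$. Put $\bar u=J^{-1}\sum_{j=1}^Ju_j$, which depends only on the strip. We obtain $|\bar R-e_0-\bar u|\le Ca/J$.

By (B.4), a point $(t,w)$ with $(t,G(t|w),w')$ in a row belongs to the set $\mathcal N$ of that row. Hence

$$
|\bar R(t,w)-e(t,w)-\bar u|\le Ca/J\quad\text{whenever }G(t|w)\in\mathcal I_2. \tag{B.8}
$$

*(e) Removing the common shift.* Each term (2.6) equals

$$
\{\mathbb 1(T_i\le t_I)-F(t_I|W_i)\}+\{\bar R(t_I,W_i)-e(t_I,W_i)\}.
$$

The second bracket is within $Ca/J$ of $\bar u$ by (B.8).

The function $G$ is $L$-Lipschitz in $w_1$ and its range covers $\mathcal V$. So an observation enters the average with probability at least $cH$. By (B.3), $NH\ge4^J(\log n)/(Ja^2)$. Apply Chernoff's bound to the number of terms, and then Hoeffding's inequality given the $W_i$. Except with probability $n^{-3}$, in every strip the first bracket has an average bounded by

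$$
C\sqrt{\frac{\log n}{NH}}\le Ca\sqrt J\,2^{-J}\le Ca/J.
$$

Thus $|\widehat u-\bar u|\le Ca/J$, and (B.8) gives $|\check F-F|\le Ca/J$ on $\{G\in\mathcal I_2\}$.

Since $F$ is a candidate in Step 4, we have $|G^+-F|\le2Ca/J+1/n\le C_*a/J$ on this set. By (B.1), the set contains $\{F\in\mathcal I_3\}$. □

### Proof of Theorem 3.1

We have $K\le\log n$, $\Gamma'\ge2$ and $\epsilon_n^{-\Gamma'}\le n/\log n$. Therefore

$$
\sum_{k<K}N_k\le K+4^{J_*}a_K^{-\Gamma'}\log n\le K+n/16\le n/4 ,
$$

so all batches fit in the second half of the sample. The interval $\mathcal I$ loses a total length $O(K\omega)=o(1)$, so it always contains a fixed neighborhood of $\mathcal V^*$.

By Lemma B.2, $G_0$ is $a_0$-accurate. Since $J_*\ge2C_*$, Lemma B.4 shows by induction that $G_k$ is $a_k$-accurate on the current interval. As $a_K<2^{J_*+3}\epsilon_n$, the argument for (B.5) gives the bound for $\widehat\phi$. The bound for $\widehat F$ follows when $\Gamma_1\le\Gamma'$.

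If $\Gamma_1>\Gamma'$, then $na_K^{\Gamma'}/\log n\ge n^c$. The last round thus satisfies (B.3) with $J\ge c\log n$, and its output is $(C\epsilon_n/\log n)$-accurate on $\mathcal V^*$. The total failure probability is at most $(K+3)n^{-2}\le1/n$. This proves (i).

For (ii), note that $b^\beta=n^{-1/\Gamma_1}$ and

$$
\delta_n=b^\beta(\log n)^{1/\Gamma_1-1}=o(b^\beta)=o(b).
$$

Since $\widehat F\in\mathcal F_n$, (B.1) shows that $V_i\in\mathcal V^*$ whenever $V_i$ or $\widehat V_i$ is close to $v$. Lemma B.3 therefore applies with $a=C\delta_n$. The cube has $\nu^{p+d+1}$ cells, so (B.2) gives $U^*=O_P(b^\beta)$. □

### A moment matching lemma

For a probability vector $\Lambda$ on $\{0,\dots,km\}$, let $u(\Lambda)$ be its largest support point. Call $\Lambda$ *admissible* if it gives mass at least $1/2$ to $u(\Lambda)$. For a signed measure, $\|\cdot\|_1$ denotes its total mass in absolute value.

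**Lemma B.5.** *Let $k,m\ge1$ be integers, and put $c_k=16^{-k}/\{4k(k+1)\}$. There are finitely supported probability measures $\Pi_0,\Pi_1$ on pairs $(\theta,\Lambda)$, with $\Lambda$ admissible, such that:*

*(i) $\theta=u(\Lambda)$ under $\Pi_0$, and $\theta=u(\Lambda)+c_k$ under $\Pi_1$;*

*(ii) $\Pi_1-\Pi_0=\Sigma+\Sigma'$, where $\|\Sigma\|_1\le3$, $\|\Sigma'\|_1\le2^{1-m}$, and $\int Q\,d\Sigma=0$ for every polynomial $Q$ in $(\theta,\Lambda)$ of degree at most $k$.*

*Proof.* Let $\mathbf e_u$ be the point mass at $u$. Build a tree of depth $m$ with root $\mathbf e_0$. A node $\Lambda$ of depth less than $m$, with $u=u(\Lambda)$, has the $k(k+1)$ children

$$
\Lambda_{il}=(1-\eta_l)\Lambda+\eta_l\,\mathbf e_{u+i},\qquad \eta_l=\frac{k+l}{2k},\qquad 1\le i\le k,\quad 0\le l\le k.
$$

All nodes are admissible, and $u(\Lambda_{il})=u+i$.

Let $Q$ have degree at most $k$. Interpolate in $\theta$ at the points $u,\dots,u+k$. Then, for each $i\ge1$, extrapolate in the mixing weight from $\eta_0,\dots,\eta_k$ to zero. This gives

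$$
Q(u+c_k,\Lambda)=A_0\,Q(u,\Lambda)+\sum_{i=1}^k\sum_{l=0}^kA_iA_l'\,Q(u+i,\Lambda_{il}), \tag{B.9}
$$

where, with products over $\{0,\dots,k\}$,

$$
A_i=\prod_{i'\ne i}\frac{c_k-i'}{i-i'},\qquad A_l'=\prod_{l'\ne l}\frac{k+l'}{l'-l}.
$$

These coefficients satisfy

$$
A_0\ge1-kc_k\ge\tfrac12,\qquad |A_i|\le c_k\binom ki\le c_k2^k\ \ (i\ge1),\qquad |A_l'|\le\binom{2k}k\binom kl\le8^k .
$$

Give each node of depth $j$ a probability $\pi$ proportional to $\{2k(k+1)\}^{-j}$. The leaves then have total mass at most $2^{-m}$. Let $\Pi_1$ put the mass of each node at $(u(\Lambda)+c_k,\Lambda)$.

To obtain $\Pi_0$, redistribute the mass of each inner node according to the signed weights in (B.9), and move the mass of each leaf to $(u(\Lambda),\Lambda)$. Taking $Q=1$ shows that the total mass is one.

The root has positive mass under $\Pi_0$. Any other node, of original mass $\pi$, keeps at least $\pi/2$. From its parent it receives a signed amount of size at most $2k(k+1)\pi\,c_k16^k=\pi/2$. So $\Pi_0$ is a probability measure.

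Let $\Sigma'$ be the change due to the leaves, and $\Sigma$ the change due to the inner nodes. Then $\|\Sigma'\|_1\le2^{1-m}$ and $\|\Sigma\|_1\le2+\|\Sigma'\|_1\le3$. The moment property is (B.9). □

### Proof of Theorem 3.2

We use two standard reductions; see Tsybakov (2009, Chapter 2).

- *Le Cam.* Suppose that a parameter takes values $2r$ apart on two sets of laws, and that two mixtures of the corresponding sample laws are within total variation $1/2$. Then every estimator errs by at least $r$ with probability at least $1/4$ under one of the laws.
- *Fano.* Suppose that $M_0$ sample laws each have Kullback–Leibler divergence at most $K_0$ from a common law. Then every rule for identifying them has maximal error probability at least $1-(K_0+\log2)/\log M_0$.

Constants in this proof may depend on $(s_0,v_0)$. The bounds required in (H1)–(H4) will hold with constants that depend on neither $n$ nor $L$. The laws constructed therefore belong to $\mathcal P$ when $L$ is large.

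*A baseline law.* Let $W$ be uniform on $\mathcal W$. On $\mathcal T\times\mathcal W$, put

$$
F_0(t|w)=\gamma_0+\gamma_1t+\gamma_2w_1,\qquad \gamma_1,\gamma_2>0.
$$

Choose the coefficients, with $\gamma_1$ small, so that $F_0$ takes values in $(0,1)$ and the ranges in (H2) contain a fixed neighborhood of $\mathcal V$. Extend $F_0(\cdot|w)$ linearly on both sides of $\mathcal T$ to a strictly increasing distribution function on an interval $[0,\bar t]$. The other coordinates of $S$ are uniform on $\mathcal S'$, independently of $(T,W)$. Put

$$
\phi_0(s,v)=2+v+\sum_{j=1}^px_j,\qquad \widetilde Y=Y-\phi_0\big(S,F_0(T|W)\big).
$$

Under $P_0$, $\widetilde Y$ is uniform on $[-1,0]$ and independent of $(S,W)$. Observing $(S,W,\widetilde Y)$ is equivalent to observing the data.

Let $t_0$ be the first coordinate of $s_0$, and choose an interior point $w_0$ with $F_0(t_0|w_0)=v_0$. Let $\chi$ be a smooth function with values in $[0,1]$, supported in the interior of $\mathcal T$ and equal to one near $t_0$.

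*Three local perturbations.* Let $\mathsf b$ be a smooth function with values in $[0,1]$, supported in the unit ball and equal to one near the origin, in whichever dimension is needed. For small $\delta>0$, and centers marked by a star, consider the following laws.

1. Take $F=F_0$ and $\phi=\phi_0-c'\delta\,\mathsf b\big((s-s^*,v-v^*)/\delta^{1/\beta}\big)$. The constant $c'\le1$ is small enough to keep the slopes in $x$ and $v$ above $1/2$.
2. Take $\phi=\phi_0$ and $F=F_0-\delta\,\mathsf b\big((t-t^*)/\delta^{1/\kappa}\big)\,\mathsf b\big((w-w^*)/\delta^{1/\alpha}\big)$.
3. Take $F=F_0+\delta\chi(t)\,\mathsf b\big((w_1-w_1^*)/\delta^{1/(\alpha\vee\beta)}\big)$. Substituting $w_1=(F_0-\gamma_0-\gamma_1t)/\gamma_2$ writes this as $F=\Theta(t,F_0)$. Take $\phi(s,v)=\phi_0(s,\Theta^{-1}(t,v))$, where the inverse is in $v$.

In each case, given $(S,W)$, let $\widetilde Y$ be uniform between $-1$ and $\phi(S,F(T|W))-\phi_0(S,F_0(T|W))$. This upper endpoint lies in $[-\delta,0]$. It is zero in case 3.

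The perturbations have bounded Hölder norms. In cases 2 and 3, their first derivatives tend to zero. In case 3, $\Theta$ is bounded in $\mathcal H^{\alpha\vee\beta}$, and so is $\Theta^{-1}$ by the inverse function theorem. All these laws therefore belong to $\mathcal P$.

Bound the divergence of the law of $T$ given $W$ by its $\chi^2$ divergence, and add that of the uniform laws. The Kullback–Leibler divergences from $P_0$ are then at most

$$
C\delta^{1+(p+d+1)/\beta},\qquad C\delta^{1/\kappa+q/\alpha}(\delta^{2-2/\kappa}+\delta),\qquad C\delta^{2+1/(\alpha\vee\beta)} .
$$

Since $\kappa\ge2$, the bound in case $j$ is at most $C\delta^{\Gamma_j}$.

*Proof of (i).* Choose $j$ with $\Gamma_j=\Gamma$, and put $\delta=c\epsilon_n$ with $c\le1$. A fixed small neighborhood of $(s_0,v_0)$, or of $(t_0,w_0)$, contains at least $n^{c''}$ centers with disjoint perturbations, where $c''>0$ does not depend on $c$. At all these centers the latent level lies in $\mathcal V^*$ under each law.

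Any two of the laws differ by at least $c'\delta$, in $\phi$ or in $F$, at one of the centers. Each sample divergence from $P_0$ is at most $Cc^\Gamma\log n$. Fano's inequality proves (i) for small $c$.

*The first and third terms in (ii).* Use cases 1 and 3 with $\delta=cn^{-1/\Gamma_j}$, centered at $(s_0,v_0)$ and at $w_0$ respectively. They lower $\phi(s_0,v_0)$ by $c'\delta$ and by $\delta$. For small $c$, Pinsker's inequality bounds the total variation from $P_0^{\otimes n}$ by $1/2$, and Le Cam's reduction applies.

*The second term in (ii): construction.* Put

$$
k=\lceil\sqrt{\log n}\rceil,\qquad m=\lceil2\log_2n\rceil,\qquad
\bar\delta=\{n^{-1}\exp(-4k)\}^{1/\Gamma_2},\qquad \delta=\frac{\bar\delta}{km+1},
$$

and let $\ell=\bar\delta^{1/\kappa}$ and $h=\bar\delta^{1/\alpha}$.

Take a partition of unity on $\mathbb R$ formed by the integer translates of a smooth nonnegative function supported in $[-1,1]$. Form tensor products at scale $\ell$ in $t$ and scale $h$ in each coordinate of $w$, and multiply them by $\chi(t)$. This gives functions $B_j(t,w)\ge0$ with $\sum_jB_j=\chi$. At most $2^{q+1}$ of them are nonzero at any point. The number that are not identically zero on $\mathcal T\times\mathcal W$ is at most $C/(\ell h^q)\le n$.

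Attach to each $j$ a pair $(\theta_j,\Lambda_j)$, with $0\le\theta_j\le km+1$ and $\Lambda_j$ admissible. Let $\xi_j\sim\Lambda_j$ be independent, and define

$$
F_\theta=F_0+\delta\sum_j\theta_jB_j,\qquad
\Omega(t,w,y)=\Pr\Big(\delta\sum_j\xi_jB_j(t,w)\ge y\Big).
$$

Given $W=w$, let $(T,\widetilde Y)$ have density

$$
f(t,y|w)=\Big\{\partial_tF_\theta(t|w)-\gamma_1\int_0^\infty\Omega(t,w,y')\,dy'\Big\}\mathbb 1(-1\le y\le0)+\gamma_1\Omega(t,w,y)\,\mathbb 1(y>0). \tag{B.10}
$$

The other coordinates of $S$ remain uniform and independent. On $\mathcal T\times\mathcal W$, the term in braces is $\gamma_1+O(\bar\delta/\ell)$. Integrating over $y$ gives $\partial_tF_\theta$. So $f$ is a density, and its first stage is $F_\theta$.

For $t\in\mathcal T$, the support in $y$ is

$$
\Big[-1,\ \delta\sum_ju(\Lambda_j)B_j(t,w)\Big].
$$

On the positive part of this interval, admissibility gives $\Omega\ge2^{-2^{q+1}}$. Hence $f$ is bounded above and below on the whole interval.

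For $\iota\in\{0,1\}$, draw the pairs independently from the measure $\Pi_\iota$ of Lemma B.5. Then $u(\Lambda_j)=\theta_j-\iota c_k$ for all $j$, and the upper endpoint of $Y$ is

$$
\phi_0(S,F_0)+\delta\sum_j\theta_jB_j-\iota c_k\delta\chi(T)=\phi_0(S,F_\theta)-\iota c_k\delta\chi(T).
$$

Every law drawn in this way thus has the frontier $\phi_0-\iota c_k\delta\chi$. The choice of $\ell$ and $h$ keeps the Hölder norms of $F_\theta-F_0$ bounded and makes its first derivatives tend to zero. So each of these laws belongs to $\mathcal P$. The two frontiers differ at $(s_0,v_0)$ by

$$
c_k\delta\ge n^{-1/\Gamma_2}\exp(-C\sqrt{\log n}). \tag{B.11}
$$

*The second term in (ii): distance between the mixtures.* Replace $\Pi_0$ by $\Pi_1$ for one index $j$ at a time. The intermediate laws need not belong to $\mathcal P$, but they are well defined by (B.10).

Fix $j$ and all other pairs. Let $\bar f$ be the density with $\theta_j=0$ and $\Lambda_j=\mathbf e_{km}$, and put $D=f/\bar f-1$. Then:

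- $f=\bar f$ outside the support of $B_j$, which has volume at most $C\ell h^q$;
- $|D|\le C\bar\delta/\ell$ for $y\in[-1,0]$;
- $0\le f\le\bar f\le\gamma_1$ for $y>0$, and both vanish for $y>\bar\delta$.

So $f$ is dominated by $\bar f$. Under $\bar f$, the variable $D$ has mean zero and

$$
ED^2\le C\ell h^q(\bar\delta^2/\ell^2+\bar\delta)\le C\bar\delta^{\Gamma_2}\le\exp(-3k)/n .
$$

Moreover, $D$ is an affine function of $(\theta_j,\Lambda_j)$.

Let $D_i$ be the value of $D$ at observation $i$. The sample likelihood ratio is

$$
\prod_{i=1}^n(1+D_i)=\sum_{\mathcal A\subset\{1,\dots,n\}}\ \prod_{i\in\mathcal A}D_i ,
$$

and its terms are orthogonal under $\bar f$. The terms with $|\mathcal A|\le k$ are polynomials of degree at most $k$ in $(\theta_j,\Lambda_j)$, so they integrate to zero against $\Sigma$. The sum of the remaining terms has $L^1$ norm at most

$$
\Big(\sum_{i>k}\frac{\exp(-3ki)}{i!}\Big)^{1/2}\le\exp(-3k^2/2)\le n^{-3/2}.
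$$

One replacement therefore changes the mixture by at most $3n^{-3/2}+2^{1-m}$ in $L^1$. This bound is preserved when we average over the other pairs. There are at most $n$ replacements, so the distance between the two mixtures tends to zero. Le Cam's reduction and (B.11) complete the proof. □

### Proof of Theorem 3.3

Fix $u\in\mathbb R$. Let $\mathcal E_n(u)$ be the event that one observation satisfies the restrictions in (2.7), with the true $V$, and has $Y\ge\phi(s,v)-b_nu$. On this event,

$$
U+\phi(s,v)-\phi\big((X,z),v\big)=O(b_n),
$$

because $\phi$ is Lipschitz and $h_v,h_z=O(b_n)$. Monotonicity in $x$ and the positive derivatives in (H5) give $U=O(b_n)$ and $\|X-x\|=O(b_n)$. By differentiability, the condition on $Y$ becomes

$$
U+\sum_{j=1}^p\partial_{x_j}\phi\,(x_j-X^j)\le b_nu+\partial_v\phi\,(V-v)+\nabla_z\phi\cdot(Z-z)+o(b_n),
$$

uniformly on this region.

In the nonnegative variables $(U,x-X)$, the set where the left side is at most $y$ is a simplex of volume $y_+^{p+1}/\{(p+1)!\prod_j\partial_{x_j}\phi\}$. The density tends to $f_0$, and $n'h_vh_z^db_n^{p+1}=1$. Integrating over $(V,Z)$ gives

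$$
n'P(\mathcal E_n(u))\to\mu\,E\big(u+c_v\,\partial_v\phi\,\zeta_0+c_z\nabla_z\phi\cdot\zeta\big)_+^{p+1}.
$$

The estimator based on the true $V_i$ lies below $\phi(s,v)-b_nu$ with probability $\{1-P(\mathcal E_n(u))\}^{n'}$. It therefore has the limit (3.1).

It remains to compare the two estimators. Fix $0<\eta<1$. By Theorem 3.1(i) and (B.1), with probability tending to one, $|\widehat V_i-V_i|\le\eta h_v$ for every observation used by either estimator. An observation used by only one of them then satisfies

$$
(1-\eta)h_v\le|V_i-v|\le(1+\eta)h_v .
$$

Count the observations in this band that satisfy the other restrictions in (2.7) and have $Y_i\ge\phi(s,v)-b_nu$. By the same volume calculation, their expected number has upper limit at most $C_u\eta$, where $C_u$ does not depend on $\eta$.

If there is no such observation, and the estimator with the true $V_i$ is at least $\phi(s,v)-b_nu$, then the two estimators coincide. Let $n\to\infty$, then $\eta\to0$, and then $u\to\infty$. The probability that they differ tends to zero. □
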